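\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{hyp}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hh}{\mathsf{h}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\HC}{\mathcal{H}^{\mathrm{conv}}}
\newcommand{\Rm}{R_\varphi^{-}}
\newcommand{\Rp}{R_\varphi^{+}}
\newcommand{\hRm}{\hat R_\varphi^{-}}
\newcommand{\hRp}{\hat R_\varphi^{+}}

\begin{document}
\title{\bf Neyman-Pearson classification with a convex loss:\\
a short proof of the oracle inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Rigollet and Tong showed how to combine finitely many classifiers so that,
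with high probability, the type~I error stays below a given level and the
convexified type~II error is nearly optimal. This paper proves their theorem
from first principles. The probabilistic part is one induction on the sample
size, driven by a two-point inequality with a three-line proof. The
deterministic part is a comparison with one explicit classifier. No result
from empirical process theory or subdifferential calculus is invoked, and the
argument yields half of the original bound.
\end{abstract}

\textbf{keywords}: Neyman-Pearson paradigm, convex surrogate, oracle
inequality, two-point inequality, stochastic constraint.

\section{Introduction}

The two errors of a binary classifier often have very different costs. An
inspection system that passes a cracked part does more harm than one that
discards a sound part. The Neyman-Pearson (NP) paradigm reflects this by
capping the more serious error, called type~I, at a level $\alpha$, and
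making the type~II error as small as the cap allows.

A learner who sees only a sample therefore has two goals: to respect the cap
with high probability, and to lose little in type~II error by doing so. The
main theorem of \citet[Theorem~4.2]{RT11} says that a convex program with a
tightened empirical constraint achieves both. Our purpose is to give a
simpler proof of that theorem, for the same classifier and under the same
hypotheses. Apart from calculus and Fubini's theorem, the proof uses only the
inequalities of Jensen and Markov.

Section~\ref{SEC:setup} fixes the setting. Section~\ref{SEC:NP} compares the
argument with earlier ones and defines the classifier. The theorems are stated
in Section~\ref{SEC:main}, and Section~\ref{SEC:CCP} records a consequence for
chance constraints. The Appendix contains all the proofs.

Throughout, $\langle\cdot,\cdot\rangle$ is the inner product of $\R^M$, and
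$\sum_\pm$ adds the two terms given by the two choices of sign.

\section{Binary classification}
\label{SEC:setup}

\subsection{Classifiers and surrogates}

A \emph{classifier} is a measurable map $h:\mathcal X\to[-1,1]$, whose sign
predicts a label in $\{-1,1\}$. Fix base classifiers $h_1,\dots,h_M$, $M\ge2$,
and put $H(x)=(h_1(x),\dots,h_M(x))$. With
$\Lambda=\{\lambda\in\R^M:\lambda_j\ge0,\ \sum_j\lambda_j=1\}$, the candidates
are
\[
\HC=\{\hh_\lambda:\lambda\in\Lambda\},\qquad
\hh_\lambda(x)=\langle H(x),\lambda\rangle .
\]
A \emph{convex surrogate} is a continuous, convex, non-decreasing function
$\varphi:[-1,1]\to[0,\infty)$ with $\varphi(0)=1$.

\subsection{The Neyman-Pearson problem}

Let $P^-$ and $P^+$ be the laws of the covariate in the two classes. The
type~I error of $h$ is $R^-(h)=P^-(h\ge0)$. Its convexified type~I and type~II
errors are
\[
\Rm(h)=\int\varphi(h)\,dP^-,\qquad \Rp(h)=\int\varphi(-h)\,dP^+ .
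\]
Both are convex in $h$ and take values in $[0,\varphi(1)]$. Moreover
$R^-(h)\le\Rm(h)$, because $\varphi\ge1$ on $[0,1]$. The benchmark at level
$\alpha$ is the minimum of $\Rp$ over
\[
\cH^{\varphi,\alpha}=\{h\in\HC:\Rm(h)\le\alpha\}.
\]
All functions of $\lambda$ in this paper are continuous. Their extrema over
nonempty closed subsets of $\Lambda$ are thus attained. Random maxima over
$\Lambda$ are measurable, being suprema over a countable dense set.

\section{Neyman-Pearson classification by a convex program}
\label{SEC:NP}

The data are an i.i.d.\ sample $X_1^-,\dots,X_{n^-}^-$ from $P^-$ and an
i.i.d.\ sample $X_1^+,\dots,X_{n^+}^+$ from $P^+$, of fixed sizes
$n^-,n^+\ge1$. The two samples may depend on each other in any way.

\subsection{Previous proofs and new input}

\citet{CHHS02} and \citet{SN05} analyzed NP classifiers that may exceed the
level $\alpha$ by a small amount. \citet{RT11} removed this excess for convex
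surrogates, by a proof in two parts. The first bounds the gap between empirical
and true errors uniformly on $\HC$. It uses symmetrization and the contraction
theorem of \citet[Theorem~4.12]{LT91}, both in their forms for convex
increasing functions of a supremum, followed by a Chernoff bound. The second
part shows that the optimal type~II error is a convex function of the level,
bounds its subgradients, and splits the excess error into three terms.

The usual alternative for the first part combines four results: the bounded
differences inequality, symmetrization, contraction in expectation, and the
maximal inequality for a finite class \citep[see][]{BM02,BBL05}. Recent work on
class-conditional constraints still relies on such Rademacher bounds
\citep{KDH26}. For general stochastic programs with a strictly feasible point,
\citet{OT17} obtain exact feasibility and near optimality by chaining, with
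bounds in terms of metric entropy.

The new input here is a direct proof of the uniform bound. We add a free linear
term $\langle v,\lambda\rangle$ to the exponential moment of the maximal
deviation. Removing one observation then costs no more than a symmetric shift
of $v$. The resulting recursion~\eqref{EQ:rec} does the work of all four
results above. It passes through the sample once, and needs no ghost sample,
Rademacher process or separate concentration inequality.

Several ingredients have known sources. The inequality in
Lemma~\ref{LEM:two} is the exponential case of the one-coordinate step in the
theorem of Ledoux and Talagrand, which they prove by distinguishing cases. The
convexity bound~\eqref{EQ:jensen} is the one that underlies symmetrization.
Carrying an additive term through an induction is familiar from proofs of
contraction in expectation \citep{MZ03,Mau16}, and $\sum_je^{v_j}$ is the
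potential of exponential weights \citep[see][]{CL06}. What we have not seen
elsewhere is the proof of Lemma~\ref{LEM:two}, which has no cases, and its use
in a single recursion on the original sample.

For the second part, we move the optimal classifier a little toward a strictly
feasible one. This device is classical in convex programming \citep{Rob75},
and it makes the study of the optimal value function unnecessary.

\subsection{The convexified NP classifier}

Define the empirical errors
\[
\hRm(h)=\frac1{n^-}\sum_{i=1}^{n^-}\varphi(h(X_i^-)),\qquad
\hRp(h)=\frac1{n^+}\sum_{i=1}^{n^+}\varphi(-h(X_i^+)).
\]
For $\kappa>0$, the classifier $\tilde h^\kappa$ of Rigollet and Tong is any
solution of
\begin{equation}
\label{EQ:prog}
\min_{h\in\HC}\hRp(h)\quad\text{subject to}\quad
\hRm(h)\le\alpha-\frac{\kappa}{\sqrt{n^-}}\,.
\end{equation}

\section{Performance bounds}
\label{SEC:main}

The two theorems below are due to \citet{RT11} and carry the same numbers as in
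the arXiv version of their paper.

\subsection{The type~I error}

\begin{thm}
\label{TH:I}
Let $\alpha,\delta\in(0,1)$ and $L>0$, let $\varphi$ be an $L$-Lipschitz convex
surrogate, and set
\[
\kappa=4\sqrt2\,L\sqrt{\log(2M/\delta)}\,.
\]
With probability at least $1-\delta$, every $h$ that is feasible
for~\eqref{EQ:prog} satisfies $R^-(h)\le\Rm(h)\le\alpha$.
\end{thm}

\subsection{Both errors at once}

The bound on the type~II error requires some room below the level $\alpha$.

\begin{hyp}
\label{HYP}
The set $\cH^{\varphi,\eps\alpha}$ is nonempty for some $\eps\in(0,1)$.
\end{hyp}

Under this assumption, $\bar\eps=\min_{h\in\HC}\Rm(h)/\alpha$ lies in $[0,1)$.
It is the least $\eps$ for which $\cH^{\varphi,\eps\alpha}$ is nonempty. We can
now state the main theorem.

\begin{thm}
\label{TH:II}
Take $\alpha,\delta,\varphi,\kappa$ as in Theorem~\ref{TH:I}. Suppose that
Assumption~\ref{HYP} holds and that
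\begin{equation}
\label{EQ:n}
n^-\ge\Big(\frac{4\kappa}{(1-\bar\eps)\alpha}\Big)^2 .
\end{equation}
With probability at least $1-2\delta$, problem~\eqref{EQ:prog} has a solution,
and every solution $\tilde h^\kappa$ satisfies both
\begin{equation}
\label{EQ:main1}
R^-(\tilde h^\kappa)\le\Rm(\tilde h^\kappa)\le\alpha
\end{equation}
and
\begin{equation}
\label{EQ:main2}
\Rp(\tilde h^\kappa)-\min_{h\in\cH^{\varphi,\alpha}}\Rp(h)
\le\frac{4\varphi(1)\kappa}{(1-\bar\eps)\alpha\sqrt{n^-}}
+\frac{2\kappa}{\sqrt{n^+}}\,.
\end{equation}
\end{thm}

When only $M$, $n^-$ and $n^+$ vary, the definition of $\kappa$ shows that this
bound is $\mathcal O\big(\sqrt{(\log M)/n^-}+\sqrt{(\log M)/n^+}\big)$. Our
proof gives~\eqref{EQ:main2} with its right-hand side divided by two.

\section{Chance constraints}
\label{SEC:CCP}

The same argument applies when the objective is known and only the constraint
is estimated. Let $f$ be a continuous convex function on $\Lambda$, let
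$B=\max f-\min f$, and let $f^*$ be the minimum of $f$ subject to
$\Rm(\hh_\lambda)\le\alpha$.

\begin{cor}
\label{COR}
Under the hypotheses of Theorem~\ref{TH:II}, the following holds with
probability at least $1-\delta$. The constraint in~\eqref{EQ:prog} is feasible,
and every minimizer $\tilde\lambda$ of $f$ under that constraint satisfies
\[
P^-(\hh_{\tilde\lambda}\le0)\ge1-\alpha,\qquad
f(\tilde\lambda)-f^*\le\frac{2B\kappa}{(1-\bar\eps)\alpha\sqrt{n^-}}\,.
\]
\end{cor}

This is a form of Theorem~5.1 of \citet{RT11} in which the scale of $f$ is made
explicit: $B$ takes the place of their $\varphi(1)$.

\section{Appendix}

\subsection{Proof of Theorem~\ref{TH:I}}

In the two lemmas below, $\psi:[-1,1]\to\R$ is any $1$-Lipschitz function with
$\psi(0)=0$.

\begin{lem}
\label{LEM:two}
For $s>0$ and continuous functions $w:\Lambda\to(0,\infty)$ and
$u:\Lambda\to[-1,1]$,
\[
\sum_\pm\max_\Lambda\,we^{\pm s\psi(u)}\le\sum_\pm\max_\Lambda\,we^{\pm su}.
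\]
\end{lem}

\begin{proof}
Define $C>0$ and $m\in\R$ by the two equations
$\max_\Lambda we^{\pm su}=Ce^{\pm sm}$. Since $|u|\le1$, the ratio of these
maxima lies in $[e^{-2s},e^{2s}]$, so $|m|\le1$. Everywhere on $\Lambda$ we have
$w\le Ce^{\pm s(m-u)}$ for both signs, and hence
\[
w\le Ce^{-s|u-m|}\le Ce^{-s|\psi(u)-\psi(m)|}.
\]
Thus $we^{\pm s\psi(u)}\le Ce^{\pm s\psi(m)}$. As $|\psi(m)|\le|m|$, the
left-hand side in the lemma is at most $2C\cosh(s\psi(m))\le2C\cosh(sm)$, which
is the right-hand side.
\end{proof}

\begin{lem}
\label{LEM:dev}
Let $X_1,\dots,X_n$ be independent random elements of $\mathcal X$, and put
\[
S_k(\lambda)=\sum_{i=1}^k
\big[\psi(\hh_\lambda(X_i))-\E\psi(\hh_\lambda(X_i))\big].
\]
Then $\p\big(\max_\Lambda|S_n|>nt\big)\le2Me^{-nt^2/8}$ for every $t>0$.
\end{lem}

\begin{proof}
Fix $s>0$. We show by induction on $k$ that, for all $v\in\R^M$,
\begin{equation}
\label{EQ:ind}
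V_k(v):=\E\max_{\lambda\in\Lambda}e^{\langle v,\lambda\rangle+sS_k(\lambda)/2}
\le(\cosh s)^k\sum_{j=1}^Me^{v_j}.
\end{equation}
For $k=0$ this holds because $\langle v,\lambda\rangle\le\max_jv_j$.

Let $k\ge1$. Freeze $X_1,\dots,X_{k-1}$, write $\E_k$ for the expectation over
$X_k$, and set
\[
w(\lambda)=e^{\langle v,\lambda\rangle+sS_{k-1}(\lambda)/2},\qquad
Z(\lambda)=s\psi(\hh_\lambda(X_k)).
\]
By convexity of the exponential,
\begin{equation}
\label{EQ:jensen}
e^{(Z-\E_kZ)/2}\le\tfrac12e^{Z}+\tfrac12e^{-\E_kZ}
\le\tfrac12e^{Z}+\tfrac12\E_ke^{-Z}.
\end{equation}
Multiply by $w$, maximize over $\Lambda$ and apply $\E_k$. Using
$\max\E_k\le\E_k\max$ on the last term, and then Lemma~\ref{LEM:two} with
$u(\lambda)=\hh_\lambda(X_k)$, we get
\[
\E_k\max_\Lambda we^{(Z-\E_kZ)/2}
\le\frac12\,\E_k\sum_\pm\max_\Lambda we^{\pm Z}
\le\frac12\,\E_k\sum_\pm\max_{\lambda\in\Lambda}
w(\lambda)e^{\pm s\langle H(X_k),\lambda\rangle}.
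\]
The last factor simply shifts $v$ by $\pm sH(X_k)$ in the definition of $w$.
Now integrate over $X_1,\dots,X_{k-1}$. Independence and Fubini's theorem give
\begin{equation}
\label{EQ:rec}
V_k(v)\le\frac12\,\E\sum_\pm V_{k-1}\big(v\pm sH(X_k)\big).
\end{equation}
By the induction hypothesis, the right-hand side is at most
\[
(\cosh s)^{k-1}\sum_{j=1}^Me^{v_j}\,\E\cosh(sh_j(X_k)).
\]
Since $|h_j|\le1$, this proves~\eqref{EQ:ind}.

Take $v=0$ and $s=t/2$. Markov's inequality and $\cosh s\le e^{s^2/2}$ yield
\[
\p\big(\max_\Lambda S_n>nt\big)\le Me^{ns^2/2-nst/2}=Me^{-nt^2/8}.
\]
Replacing $\psi$ by $-\psi$ bounds the other tail.
\end{proof}

To prove the theorem, apply Lemma~\ref{LEM:dev} to the sample from $P^-$, with
$\psi(z)=(\varphi(z)-1)/L$ and $t=\kappa/(2L\sqrt{n^-})$. Then
$2Me^{-n^-t^2/8}=\delta$, so with probability at least $1-\delta$,
\begin{equation}
\label{EQ:minus}
\max_{h\in\HC}|\hRm(h)-\Rm(h)|\le\frac{\kappa}{2\sqrt{n^-}}\,.
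\end{equation}
On this event, every feasible $h$ satisfies
$R^-(h)\le\Rm(h)\le\hRm(h)+\kappa/(2\sqrt{n^-})\le\alpha$. \qed

\subsection{Proof of Theorem~\ref{TH:II}}

Apply Lemma~\ref{LEM:dev} in the same way to the sample from $P^+$, with
$\psi(z)=(\varphi(-z)-1)/L$. With probability at least $1-\delta$,
\begin{equation}
\label{EQ:plus}
\max_{h\in\HC}|\hRp(h)-\Rp(h)|\le\frac{\kappa}{2\sqrt{n^+}}\,.
\end{equation}
We work on the event where \eqref{EQ:minus} and \eqref{EQ:plus} both hold. It
has probability at least $1-2\delta$, whatever the dependence between the
samples. We have just seen that \eqref{EQ:minus} implies~\eqref{EQ:main1}.

Let $h^*$ minimize $\Rp$ over $\cH^{\varphi,\alpha}$, and let $h^\circ\in\HC$
satisfy $\Rm(h^\circ)=\bar\eps\alpha$. Put
\[
\bar h=(1-\theta)h^*+\theta h^\circ,\qquad
\theta=\frac{2\kappa}{(1-\bar\eps)\alpha\sqrt{n^-}}\,.
\]
By~\eqref{EQ:n} we have $\theta\le1/2$, so $\bar h\in\HC$. Convexity gives
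\[
\Rm(\bar h)\le(1-\theta)\alpha+\theta\bar\eps\alpha
=\alpha-\frac{2\kappa}{\sqrt{n^-}}\,.
\]
By~\eqref{EQ:minus}, $\bar h$ is therefore feasible for~\eqref{EQ:prog}. Hence
a solution exists, and every solution satisfies
$\hRp(\tilde h^\kappa)\le\hRp(\bar h)$. Using~\eqref{EQ:plus} at
$\tilde h^\kappa$ and at $\bar h$, and then convexity together with
$0\le\Rp\le\varphi(1)$, we obtain
\[
\Rp(\tilde h^\kappa)\le\Rp(\bar h)+\frac{\kappa}{\sqrt{n^+}}
\le\Rp(h^*)+\theta\varphi(1)+\frac{\kappa}{\sqrt{n^+}}\,.
\]
The last two terms add up to half the right-hand side of~\eqref{EQ:main2}. \qed

\subsection{Proof of Corollary~\ref{COR}}

Work on the event~\eqref{EQ:minus}, where every feasible $h$ has
$P^-(h\ge0)\le\alpha$. Let $\lambda^*$ attain $f^*$, write
$h^\circ=\hh_{\lambda^\circ}$, and put
$\bar\lambda=(1-\theta)\lambda^*+\theta\lambda^\circ$. As above,
$\hh_{\bar\lambda}$ is feasible, so
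$f(\tilde\lambda)\le f(\bar\lambda)\le f^*+\theta B$. \qed

\end{document}
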